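# Rigidity Preserving Sampling Grids and Weight Sharing in Perspective

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a perspective camera, using one filter at two pixels is geometrically justified when the two sampling windows differ by a camera rotation. We ask how many window shapes an $n\times n$ grid must have, if shapes are compared up to $\varepsilon$ pixels. Every smooth warp needs at least order $\min(1/\varepsilon,n)$ shapes. We show that moving each sample by an arbitrarily small fixed fraction of a pixel reduces this number exponentially. For pitch-yaw rotations, the optimum is $\Theta(\log(1/\varepsilon))$ for all $\varepsilon$ down to order $(\log n)/n$. If rolls are allowed, polylogarithmically many shapes suffice for any polynomial precision $n^{-m}$, even on the whole sphere, and order $\log n$ are necessary for $m\ge 2$. As a consequence, networks with polylogarithmically many filter banks can be equivariant to camera rotations to any prescribed order.

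| Number of window shapes | Pitch-yaws, $Cn^{-1}\log n\le\varepsilon\le\frac12$ | All rotations, $\varepsilon=n^{-m}$, fixed $m\ge2$ |
|---|---|---|
| Any smooth warp | $\Omega(1/\varepsilon)$ | $\Omega(n)$ |
| The same warp after sub-pixel rounding | $O(\log(1/\varepsilon))$ | $(\log n)^{O(\log m)}$ |
| Any regular grid | $\Omega(\log(1/\varepsilon))$ | $\Omega(\log n)$ |

**Table 1.** The three rows are Proposition 1, Theorem 1 and Theorem 2.

## 1 Introduction

A convolutional layer uses the same weights at every pixel. If an image $f$ is sampled at points $F(p)$, $p\in\mathbb Z^2$, the layer computes
$$(\Psi f)(p)=\sum_b w_b\,f(F(p+b)).$$
Sharing weights between $p$ and $q$ presumes that the windows $(F(p+b))_b$ and $(F(q+b))_b$ look at the world in the same way. Think of a robot that sees a mug at the edge of the image and turns its camera to face it. The same light rays arrive before and after the turn, so the mug should produce the same features. This is guaranteed if the turn carries the central window onto the former edge window.

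Brynte, Bökman, Flinth and Kahl [1] proved that rotations are the only camera motions that transform an image independently of depth. They called the resulting transformations *rigidity preserving*. They also proposed a resampling under which grid translations approximate pitch-yaw rotations, and left the analysis of other resamplings open.

Since the sphere of viewing directions is curved, no fine grid has all its windows congruent. The natural question is therefore *how few shapes the windows can have*. A network can then keep one filter per shape and apply one filter per pixel. We show that the answer is logarithmic or polylogarithmic in the precision, and that no smooth warp comes close to it.

### 1.1 Related work

The resampling in [1] is the azimuthal equidistant projection. Milnor [8] proved that it has the least bi-Lipschitz distortion among all maps of a spherical cap. Petrunin [10] recently proved that caps require the most distortion among convex regions of a given area. These results describe the error of treating all windows as identical, which does not decrease with resolution. Polyhedral and tangent-plane methods [2, 5] reduce it by cutting the sphere into pieces.

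Other methods adapt the filter to the window. Su and Grauman [14] learn a kernel for each row of an equirectangular image, and the size of the resulting models motivated their later work [15]. Methods that resample a common kernel [3, 9] share the learned parameters, but the weights applied to the pixels still change from row to row. To our knowledge, order $n$ is the smallest number of window shapes previously available at precision $\varepsilon\le 1/n$.

The closest idea to ours comes from geometry processing. Fu et al. [6] and Singh and Schaefer [13] perturb a mesh numerically so that its faces fall into few congruence classes. We are not aware of earlier asymptotic bounds for what such perturbations can achieve.

Two devices in our proofs have precedents. Binary counters are used to obtain small tile sets in self-assembly [11]. A recursion that raises an error to a power at moderate cost drives the Solovay–Kitaev theorem [4].

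### 1.2 Contributions

In the plane, rounding to a fine lattice leaves only boundedly many local shapes. Theorem 1 provides a substitute for this operation on the sphere, which has no fine lattices. The rounding does not depend on the grid, so it applies equally to pinhole images, to the resampling of [1] and to meshes of the whole sphere.

Theorem 2 gives lower bounds for all regular grids. They match the upper bound for pitch-yaws up to a constant factor. For general rotations at precision $n^{-m}$, $m\ge2$, they match up to a power depending on $m$. Section 5 turns the geometric result into equivariant networks.

*Limitations.* The results are asymptotic, the constants are large, and we report no experiments. The lower bounds concern window shapes, and not every conceivable way of tying weights. For exact congruence, $\varepsilon=0$, we only know that the optimum lies between orders $\log n$ and $n$.

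## 2 Rigidity preserving sampling grids

As in [1], the camera is at the origin, $(e_0,e_1,e_2)$ is an orthonormal basis, and $e_2$ is the optical axis. We identify image points with directions in $\mathbb S^2$, so that rotational homographies act as $\mathrm{SO}(3)$. Distances are Euclidean, matrices carry the operator norm, and logarithms of numbers have base 2.

For $u\in\mathbb R^3$, let $\exp(u)$ be the rotation by the angle $|u|$ about $u$. It is a *pitch-yaw* if $u\in\mathbb R^2=\mathrm{span}(e_0,e_1)$, and a *roll* if $u\in\mathbb Re_2$. Each $x\ne-e_2$ equals $\exp(\alpha)e_2$ for a unique $\alpha\in\mathbb R^2$ with $|\alpha|<\pi$, and we put $P_x=\exp(\alpha)$. For $\rho<\pi$, the cap $D_\rho$ consists of the points with $|\alpha|\le\rho$. The pixel size is $h\le\frac14$.

**Definition 1.** Let $\mathcal W$ be a family of tuples $(x_0,\dots,x_K)$ in $\mathbb S^2$. We write $T_{\mathrm{RH}}(\mathcal W,\varepsilon)$ for the least number of tuples $(t_0,\dots,t_K)$ in $\mathbb S^2$, called *templates*, such that every member of $\mathcal W$ satisfies
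$$|x_i-Rt_i|\le\varepsilon h,\qquad i=0,\dots,K,$$
for some template and some $R\in\mathrm{SO}(3)$. We define $T_{\mathrm{PY}}(\mathcal W,\varepsilon)$ in the same way, but require $R=P_{x_0}$.

**Definition 2.** Let $n=1/h$ be an integer. A map $F:\{0,\dots,n\}^2\to D_\rho$ is a *$\lambda$-regular grid* if
$$\lambda^{-1}h|p-q|\le|F(p)-F(q)|\le\lambda h|p-q|\qquad\text{for all }p,q.$$
For fixed $k\ge1$, its *window* at $p\in\{k,\dots,n-k\}^2$ is the tuple $(F(p+b))_{b\in\{-k,\dots,k\}^2}$, with $F(p)$ listed first. We write $T_{\mathrm{RH}}(F,\varepsilon)$ and $T_{\mathrm{PY}}(F,\varepsilon)$ for the template numbers of the family of windows.

If $p$ and $q$ share a template, the grid translation from $p$ to $q$ agrees on the window with a rigidity preserving transformation, up to $2\varepsilon$ pixels. The number $T_{\mathrm{PY}}$ is the relevant one when, as in [1], filters should keep their orientation. Smooth warps need many templates in either sense.

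**Proposition 1.** *Let $\Phi:[0,1]^2\to D_\rho$ be a smooth embedding and $F(p)=\Phi(hp)$. There is $c>0$ such that, for all small $h$ and all $\varepsilon\ge0$,*
$$T_{\mathrm{PY}}(F,\varepsilon)\ge T_{\mathrm{RH}}(F,\varepsilon)\ge c/(\varepsilon+h).$$

*Proof.* The metric pulled back by $\Phi$ is curved, and hence not constant. So $|\partial_b\Phi|$ is nonconstant for some $b\in\{(1,0),(0,1),(1,1)\}$. The numbers $|F(p+b)-F(p)|/h=|\partial_b\Phi(hp)|+O(h)$ are then $O(h)$-dense in a fixed interval. Each lies within $2\varepsilon$ of a number determined by its template. ∎

Fix $K\ge1$, $r\ge1$ and $0<\eta\le1$. A *patch* is a tuple $(x_0,\dots,x_K)$ with all $|x_i-x_0|\le rh$. A *rounding* is a map $Q$ from a subset of $\mathbb S^2$ to $\mathbb S^2$ with $|Qx-x|\le\eta h$. Let $\mathcal W_Q$ be the family of the tuples $(Qx_0,\dots,Qx_K)$, taken over *all* patches in the domain of $Q$. We can now state the main result.

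**Theorem 1.** *There are a constant $C=C(K,r,\eta,\rho)$ and an absolute constant $A$ with the following properties.*

*(i) If $Ch\log(1/h)\le\varepsilon\le\frac12$, there is a rounding $Q$ of $D_\rho$ with*
$$T_{\mathrm{PY}}(\mathcal W_Q,\varepsilon)\le C\log(1/\varepsilon).$$

*(ii) If $\varepsilon=h^m$ for a real $m\ge1$, there is a rounding $Q$ of $\mathbb S^2$ with*
$$T_{\mathrm{RH}}(\mathcal W_Q,\varepsilon)\le C\,\big(\log(1/\varepsilon)\big)^{A\log(2m)}.$$

The two parts are proved in Sections 3 and 4. The logarithm cannot be avoided in either.

**Theorem 2.** *There is $C=C(\lambda,\rho,k)$ such that every $\lambda$-regular grid satisfies, for all $\varepsilon\ge0$,*
$$T_{\mathrm{PY}}(F,\varepsilon)\ge\tfrac19\log\frac1{\varepsilon+h}-C,\qquad T_{\mathrm{RH}}(F,\varepsilon)\ge\tfrac19\log\frac h{\varepsilon+h^2}-C.$$

The proof is in Section A.2. It uses Diophantine approximation to show that a few edge values cannot accumulate the curvature enclosed by the grid.

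*Remark 1.*

- If $F$ is $\lambda$-regular and $\eta\le1/(4\lambda)$, then $Q\circ F$ is a $2\lambda$-regular grid in a slightly larger cap. Its windows belong to $\mathcal W_Q$ for $r=2k\lambda$ and $K+1=(2k+1)^2$. The upper and lower bounds thus concern the same kind of grid, and Table 1 follows.
- Since $2m\le\log(1/\varepsilon)$, the bound in Theorem 1(ii) is at most $C\,2^{A(\log\log(1/\varepsilon))^2}$, however small $\varepsilon$ is.
- With $K=2$, Theorem 1(ii) applies to geodesic domes. After moving its vertices by at most $\eta h$, any dome with struts of length $O(h)$ has polylogarithmically many panel shapes, up to an error $h^{m+1}$.

## 3 Rounding for pitch-yaws

Direct the edges of $\mathbb Z^2$ to the right and upwards. When a function $a$ on edges is summed along a path, edges traversed backwards count negatively. Let $\operatorname{curl}a(\square)$ be the counterclockwise sum around a unit square, and put $\nabla\varphi(p,q)=\varphi(q)-\varphi(p)$.

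Moving the samples changes the edge vectors of a grid by a gradient, to first order. The next lemma uses this freedom to write the edge vectors in binary, with one digit per row.

**Lemma 1.** *Let $B\ge2$, and consider a lattice rectangle whose first and last row numbers are multiples of $B$. Let $a$ be a real function on its edges with $|\operatorname{curl}a|\le2^{-B}/B$. There is $\varphi$ such that $c=a-\nabla\varphi$ has the following property. On every edge starting in a row congruent to $j$ modulo $B$, where $0\le j<B$, the value of $c$ is within $2^{-B}$ of*
$$\mathbb Z+\{0,\ \pm2^{-j},\ 2^{-j-1}\}.$$

*Proof.* On the rows divisible by $B$, choose $\varphi$ so that $c$ vanishes on all horizontal edges. Consider the strip between two consecutive such rows, and number its rows $0,\dots,B$. The sum $S(i)$ of $c$ along column $i$ of the strip is already determined. Since $S(i+1)-S(i)$ is a sum of $B$ curls, it has absolute value at most $2^{-B}$.

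For $0<j<B$, choose $\varphi(i,j)$ so that the sum of $c$ along column $i$ from row $0$ to row $j$ equals
$$S_j(i)=2^{-j}\lfloor2^jS(i)\rfloor.$$
The first vertical edge then has a value in $\frac12\mathbb Z$, and the last has a value in $[0,2^{1-B})$. The others have values $S_{j+1}(i)-S_j(i)\in\{0,2^{-j-1}\}$.

On a horizontal edge in row $j$, the value of $c$ differs from $S_j(i+1)-S_j(i)$ by a sum of $j$ curls, so by at most $2^{-B}$. Finally, $S_j(i+1)-S_j(i)\in\{0,\pm2^{-j}\}$. ∎

*Proof of Theorem 1(i).* Implied constants may depend on $K,r,\eta,\rho$. Taking $C$ large forces $h$ to be small. Define the $2\times2$ matrix $\Theta(\alpha)$ by
$$\exp(-\alpha)\exp(\alpha+\beta)e_2=e_2+\Theta(\alpha)\beta+O(|\beta|^2),\qquad\alpha,\beta\in\mathbb R^2.\tag{1}$$
It is smooth on $\mathbb R^2$ and invertible for $|\alpha|<\pi$.

Let $B$ be the least integer with $C_12^{-B}\le\varepsilon$, where $C_1$ is a large constant. Take a rectangle as in Lemma 1 that contains $[-4/h,4/h]^2$ and has side length $O(1/h)$. On its edges, put
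$$a(p,q)=\eta^{-1}\Theta(hp)(q-p)\in\mathbb R^2.$$
Then $\operatorname{curl}a=O(h)$. We have $B=O(\log(C_1/\varepsilon))$ and $2^{-B}\ge\varepsilon/(2C_1)$. Hence the assumption on $\varepsilon$ gives $|\operatorname{curl}a|\le2^{-B}/B$ and $h\le2^{-B}$, once $C$ is large compared with $C_1$. Apply Lemma 1 to both coordinates to obtain $\mathbb R^2$-valued functions $\varphi$ and $c$.

Given $x=\exp(\alpha)e_2\in D_\rho$, let $p$ be a lattice point nearest to $\alpha/h$. Choose $u\in[-\frac12,\frac12]^2$ such that $\tilde\alpha=\alpha+\eta h\,\Theta(hp)^{-1}u$ satisfies
$$\varphi(p)+\frac{\Theta(hp)(\tilde\alpha-hp)}{\eta h}\in\mathbb Z^2,\tag{2}$$
and set $Qx=\exp(\tilde\alpha)e_2$. By (1), $|Qx-x|\le\eta h/\sqrt2+O(h^2)\le\eta h$.

Let $x'\in D_\rho$ satisfy $|x'-x|\le rh$, and denote its data by $p'$ and $\tilde\alpha'$. A lattice path $\gamma$ of length $O(1)$ joins $p$ to $p'$. By (1),
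$$P_{Qx}^{-1}Qx'=e_2+\eta h\,z+O(h^2),\qquad z=\frac{\Theta(hp)(\tilde\alpha'-\tilde\alpha)}{\eta h}=O(1).$$
Split $\tilde\alpha'-\tilde\alpha$ as $(\tilde\alpha'-hp')+h(p'-p)-(\tilde\alpha-hp)$ and use (2) at both points. This gives
$$z\equiv-\varphi(p')+\sum_\gamma a+\varphi(p)+O(h)=\sum_\gamma c+O(h)\pmod{\mathbb Z^2}.$$
By Lemma 1 and the boundedness of $z$, the vector $z$ lies within $O(2^{-B})$ of a set of $O(1)$ points. This set depends only on the row number of $p$ modulo $B$.

Classify each patch by this residue for $x=x_0$, together with the nearest point of the set for each $x'=x_i$. There are $O(B)$ classes. Within a class, the tuples $(P_{Qx_0}^{-1}Qx_i)_i$ differ by $O(h2^{-B})$, which is at most $\varepsilon h$ if $C_1$ is large. Take one such tuple from each class as its template. ∎

## 4 Rounding for rotational homographies

The argument above treats small rotations as if they commute, so it cannot reach precisions below $h$. To go further, we construct a field of camera frames whose relative rotations take few values. We then refine it repeatedly, squaring the error each time. Implied constants in Sections 4.1 and 4.2 are absolute.

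### 4.1 Filling a square

For $a\in\mathbb R^3$, let $[a]_j$ be obtained by rounding each coordinate towards zero to a multiple of $2^{-j}$. If $|a|<1$, then $[a]_0=0$. Fix an integer $B\ge1$, and put
$$L=3B,\qquad\iota(i)=\min(\max(i-B,0),B).$$
As $i$ runs from $0$ to $L$, the vector $[a]_{\iota(i)}$ builds up $a$ one binary digit at a time. The next lemma extends four such paths to the interior of a square.

**Lemma 2.** *Let $A_1,\dots,A_4\in\mathrm{SO}(3)$, $\kappa\in\mathbb R^3$ and $\tau\ge2^{-B}$. There is a set $\Sigma\subset\mathbb R^3$ of size $O(B^6)$, depending only on these data and $B$, with the following property. Whenever $|a_1|,\dots,|a_4|<1$ and*
$$|A_1a_1+A_2a_2-A_3a_3-A_4a_4-\kappa|\le\tau,\tag{3}$$
*there is $w:\{0,\dots,L\}^2\to\mathbb R^3$ such that:*

*(a) For $0\le i\le L$, with $i<L$ in the last formula,*
$$\begin{aligned}w(i,0)&=A_1[a_1]_{\iota(i)},&w(L,i)&=A_1[a_1]_B+A_2[a_2]_{\iota(i)},\\ w(0,i)&=A_3[a_3]_{\iota(i)},&w(i,L)&=A_3[a_3]_B+A_4[a_4]_{\iota(i)}.\end{aligned}$$

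*(b) $|w|=O(1)$, and the difference of $w$ at any two adjacent points lies within $O(\tau)$ of $\Sigma$.*

*(c) If all $A_\nu=I$ and all $a_\nu\in\mathbb Re_2$, then $w$ takes values in $\mathbb Re_2$.*

There are exponentially many possible boundary values, but $\Sigma$ has polynomial size. The proof, in Section A.1, lays out binary multiplication by the $A_\nu$ and binary addition inside the square.

### 4.2 Squaring the error

Let $\mathcal C_N$ be the surface of a cube, with each side divided into $N\times N$ faces. Central projection sends a vertex $v$ to a point $x_v\in\mathbb S^2$, and the graph distance between $v$ and $v'$ is comparable to $N|x_v-x_{v'}|$.

Direct all edges towards increasing coordinates. Each face has a first corner, from which two directed paths lead to the opposite corner. We number the edges of one path $1,2$ and those of the other $3,4$.

**Definition 3.** A *frame field* assigns a rotation $g(v)$ to each vertex. Its *increment* on an edge $(v,v')$ is $g(v)^{-1}g(v')$. The field is *$(M,\delta)$-tiled* if each edge can be labelled by a rotation within $\delta$ of its increment, in such a way that at most $M$ different quadruples of labels $(s_1,\dots,s_4)$ occur on the faces.

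**Lemma 3.** *There is an absolute constant $C_0\ge2$ such that the following hold.*

*(i) Let $g$ be $(M,\delta)$-tiled on $\mathcal C_N$, with $2^{-B}\le\delta\le1/C_0$. Then there is a $(C_0B^{24}M,\,C_0\delta^2)$-tiled field $g'$ on $\mathcal C_{LN}$. Each $g'(z)$ is within $C_0\delta$ of $g(v)$ for some corner $v$ of an old face containing $z$.*

*(ii) If $2^{-B}\le1/N$, there is a $(C_0B^{24},\,C_0/N)$-tiled field $g'$ on $\mathcal C_{LN}$ with $|g'(z)e_2-x_z|\le C_0/N$ for all $z$.*

*Proof.* We use the identities $s\exp(u)s^{-1}=\exp(su)$ and $\exp(u)\exp(u')=\exp(u+u')+O(|u||u'|)$.

(i) Put $\gamma=2\delta$. The increment on an edge $(v,v')$ with label $s$ can be written $\exp(\gamma a)s$ with $|a|<1$. At the $i$-th subdivision point of this edge, $0\le i<L$, define
$$g'=g(v)\exp(\gamma[a]_{\iota(i)}).\tag{4}$$
At the old vertices let $g'=g$, which agrees with (4).

Consider an old face with first corner $v$. Its two directed paths have the same product of increments. Thus
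$$\exp\big(\gamma(a_1+s_1a_2)\big)s_1s_2=\exp\big(\gamma(a_3+s_3a_4)\big)s_3s_4+O(\delta^2).$$
The rotation $s_3s_4(s_1s_2)^{-1}$ is within $O(\delta)$ of $I$. Write it as $\exp(\gamma\kappa)$ with $|\kappa|$ minimal. Since $\exp$ has a Lipschitz inverse near $I$, condition (3) holds with
$$(A_1,A_2,A_3,A_4)=(I,s_1,I,s_3)$$
and with $\tau\ge\delta$ a fixed multiple of $\delta$. The resulting set $\Sigma$ depends on the face only through its labels. Take $w$ from Lemma 2, and put $g'(z)=g(v)\exp(\gamma w(z))$ at the interior points of the face. The last assertion of (i) is now clear.

By (4), Lemma 2(a) and $2^{-B}\le\delta$, we have on the closed face
$$g'(z)=g(v)\exp(\gamma w(z))\,\sigma(z)+O(\delta^2).\tag{5}$$
Here $\sigma(L,L)=s_1s_2$, while $\sigma(L,i)=s_1$ and $\sigma(i,L)=s_3$ for $i<L$, and $\sigma=I$ elsewhere. The increment on a new edge $(z,z')$ is therefore
$$\sigma(z)^{-1}\exp\big(\gamma(w(z')-w(z))\big)\,\sigma(z')+O(\delta^2).$$
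By Lemma 2(b), it is within $O(\delta^2)$ of one of $O(B^6)$ rotations determined by the old quadruple. We use these rotations to label the new edges that do not lie on an old edge.

Now consider a subdivided old edge with label $s$. We label its last piece by $s$, and its other pieces by $\exp(\gamma([a]_{\iota(i+1)}-[a]_{\iota(i)}))$. These labels have error $O(\delta^2)$. They belong to a set of size $O(B)$ determined by $s$, and are the same for both adjacent faces.

Each old quadruple thus gives rise to $O((B^6)^4)$ new quadruples, which proves (i).

(ii) On $\mathcal C_N$, choose any frames with $g(v)e_2=x_v$. Each increment moves $e_2$ by $O(1/N)$. It therefore equals $\exp(4a)+O(1/N)$ for some $a\in\mathbb Re_2$ with $|a|\le\pi/4$. On each face, $a_1+a_2-a_3-a_4$ is then within $O(1/N)$ of one of the five vectors $\kappa\in\{0,\pm\frac\pi2,\pm\pi\}e_2$.

Repeat the construction in (i) with $\gamma=4$, all labels equal to $I$, and $\tau\ge 1/N$ a fixed multiple of $1/N$. By Lemma 2(c), all exponentials involved are rolls, so they commute exactly. Hence (5) and the estimates following it hold with $O(1/N)$ in place of $O(\delta^2)$. There are at most five sets $\Sigma$, and so $O(B^{24})$ quadruples. The bound on $g'(z)e_2-x_z$ holds because rolls fix $e_2$. ∎

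### 4.3 From frames to samples

*Proof of Theorem 1(ii).* Let $J$ be the least integer with $2^J\ge4(m+2)$, and put
$$B=\lceil2^J\log(1/h)\rceil,\qquad\Lambda=(3B)^{J+1},\qquad M=(C_0B^{24})^{J+1}.$$
Then $J+1=O(\log(2m))$, $B=O(\log(1/\varepsilon))$ and $\log(1/\varepsilon)\ge2$. It therefore suffices to bound the number of templates by $C$ times an absolute power of $M\Lambda$.

Let $Y$ be a maximal $\eta h$-separated subset of $\mathbb S^2$. Suppose first that $h^{-1/2}\le r\Lambda$, or that $h$ exceeds a small absolute constant. Then we round to the nearest point of $Y$. The number of rounded patches is $O(h^{-2})=O(\Lambda^4)$, with constants depending on $K,r,\eta$, and we are done.

Otherwise, put $N=\lceil1/(r\Lambda h)\rceil$. Then
$$h^{-1/2}\le N\le h^{-1},\qquad\frac1{rh}\le N\Lambda\le\frac2{rh},\qquad\frac{C_0^2}N\le h^{1/4}\le\frac12.$$
Apply Lemma 3(ii) once, and then Lemma 3(i) $J$ times. The successive errors are $\delta_t=C_0^{-1}(C_0^2/N)^{2^t}$ for $t=0,\dots,J$. They satisfy $2^{-B}\le h^{2^t}\le\delta_t\le1/C_0$, so every application is allowed. Moreover, $\delta_J\le h^{m+2}=\varepsilon h^2$.

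We obtain an $(M,\varepsilon h^2)$-tiled field $g$ on $\mathcal C_{N\Lambda}$. The errors $\delta_t$ and the mesh sizes both decrease at least geometrically. Summing over the stages gives
$$|g(v)e_2-x_v|=O(1/N)=O(r\Lambda h).\tag{6}$$

For $x\in\mathbb S^2$, let $v(x)$ be a vertex with $x_{v(x)}$ nearest to $x$. Let $y(x)$ be a point of $Y$ nearest to $g(v(x))^{-1}x$, and define
$$Qx=g(v(x))\,y(x).$$
Then $|Qx-x|\le\eta h$. By (6), $y(x)$ takes $O((r\Lambda/\eta)^2)$ values.

Let $(x_0,\dots,x_K)$ be a patch and put $v_i=v(x_i)$. Since $N\Lambda\le2/(rh)$, all $v_i$ lie in a ball of absolute radius about $v_0$ in the graph. For each vertex $u$ of this ball, let $R_u$ be the product of the labels, or their inverses, along a shortest path from $v_0$ to $u$. Then
$$g(v_0)^{-1}g(u)=R_u+O(\varepsilon h^2)$$
with an absolute constant. The points $t_i=R_{v_i}y(x_i)$ therefore satisfy $|Qx_i-g(v_0)t_i|\le\varepsilon h$, and we use them as the template.

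It remains to count these tuples. There are at most $4M$ labels, so the list $(R_u)_u$ takes $M^{O(1)}$ values, with an absolute exponent. Fix this list and the point $t_0=y(x_0)$. For each $i$, there are $O(1)$ choices of $R_{v_i}$. The point $y(x_i)\in Y$ lies within $(r+4)h$ of $R_{v_i}^{-1}t_0$, which leaves $O((r/\eta)^2)$ choices. The total is at most $CM^{O(1)}\Lambda^2$. ∎

## 5 Equivariant networks

We illustrate the use of Theorem 1 with layers built from differential operators, in the spirit of [7, 12]. For a smooth vector-valued image $f$ on $\mathbb S^2$, let $j^df$ list its derivatives up to order $d$ at the principal point, in pinhole coordinates. An *equivariant differential layer* has the form
$$(\mathcal Lf)(Re_2)=\Gamma\big(j^d(f\circ R)\big),\qquad R\in\mathrm{SO}(3),$$
where $\Gamma$ is smooth and the right-hand side depends on $R$ only through $Re_2$. Examples are Laplacians and inner products of gradients, followed by channel mixing and smooth activations. Such a layer satisfies $\mathcal L(f\circ R)=(\mathcal Lf)\circ R$.

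To implement the layer on a grid, each pixel applies one filter bank, chosen from a fixed list, to its window. It then applies $\Gamma$. All learned parameters are in $\Gamma$ and are shared by all pixels.

**Corollary 1.** *Let $\Psi$ be a composition of $\ell$ equivariant differential layers, let $\Phi:[0,1]^2\to D_\rho$ be a smooth embedding, and let $m\ge1$. There are $k$ and $C$ such that the following holds for all small $h$. There is a grid $F$ with $|F(p)-\Phi(hp)|\le h$, and an implementation $\Psi_h$ on $F$ with at most $(\log n)^C$ filter banks of size $(2k+1)\times(2k+1)$, such that*
$$\big|\Psi_h(f\circ R\circ F)(p)-(\Psi f)(RF(p))\big|\le C_fh^m.$$
*This holds for every smooth $f$, every $R\in\mathrm{SO}(3)$ and every $p\in\{k\ell,\dots,n-k\ell\}^2$, with $C_f$ independent of $R$, $p$ and $h$.*

Thus turning the camera samples the same feature map $\Psi f$ at the rotated positions, up to $O(h^m)$. Each layer costs one filter bank per pixel, as in an ordinary CNN, and features are never resampled between layers. The proof is in Section A.3.

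## 6 Conclusions

Curvature rules out perfect weight sharing in perspective, but it forces only logarithmically or polylogarithmically many window shapes at the precisions considered here. Smooth map projections need exponentially more, and a sub-pixel displacement of the samples closes that gap. It remains open whether regular grids with $o(n)$ window shapes exist when congruence is required to be exact.

## A Proofs

### A.1 Lemma 2

Put $\Delta_j=2^{-j}\{-1,0,1\}^3$, so that $[u]_j-[u]_{j-1}\in\Delta_j$ for every $u\in\mathbb R^3$. For $0\le l,j\le B$, define
$$W_\nu(l,j)=\big[A_\nu[a_\nu]_l\big]_j+A_\nu\big([a_\nu]_{\max(l,j)}-[a_\nu]_l\big).$$
We drop the index $\nu$ for the moment. Since $|A[a]_l|\le|a|<1$, we have $|W|=O(1)$ and
$$W(0,j)=A[a]_j,\quad W(B,j)=\big[A[a]_B\big]_j,\quad W(l,0)=0,\quad W(l,B)=Aa+O(2^{-B}).\tag{7}$$

The differences of $W$ lie in small sets that do not depend on $a$. First, $W(l,j)-W(l,j-1)\in\Delta_j+A\Delta_j$, which gives $O(B)$ possibilities. Second, put $d=[a]_l-[a]_{l-1}\in\Delta_l$. Then $W(l,j)-W(l-1,j)$ equals $u$ if $j<l$, and $u-Ad$ if $j\ge l$, where
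$$u=\big[A[a]_l\big]_j-\big[A[a]_{l-1}\big]_j\in2^{-j}\mathbb Z^3,\qquad|u-Ad|=O(2^{-j}).$$
For each triple $(l,j,d)$ there are $O(1)$ such $u$. This gives $O(B^2)$ possibilities.

For $z=(z_1,z_2)\in\{0,\dots,L\}^2$, put $l=\min(B,z_1,z_2,L-z_1,L-z_2)$ and
$$w^+(z)=W_1(l,\iota(z_1))+W_2(l,\iota(z_2)),\qquad w^-(z)=W_3(l,\iota(z_2))+W_4(l,\iota(z_1)).$$
Let $w=w^+$ where $z_2\le z_1$, and $w=w^-$ elsewhere. On the boundary $l=0$, so (a) follows from (7). Property (c) and the bound $|w|=O(1)$ are immediate.

A step between adjacent points changes $l$ by at most one. It leaves one of $\iota(z_1),\iota(z_2)$ fixed and changes the other by at most one. The differences of $w^\pm$ therefore lie in a set of size $O(B^2\cdot B^2\cdot B)$.

If a step switches between $w^+$ and $w^-$, one endpoint is a diagonal point $(i,i)$. The difference of $w$ is then a difference of $w^-$, plus or minus the jump $E_i=(w^+-w^-)(i,i)$. We evaluate the jump using (3) and (7).

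- If $i\le B$, then $E_i=0$.
- If $i\ge2B$, then $E_i=\kappa+O(\tau)$.
- If $B<i<2B$, then $l=B$. With $j=i-B$, we have $E_i\in2^{-j}\mathbb Z^3$ and $|E_i-\kappa|=O(2^{-j}+\tau)$. This leaves $O(1)$ possibilities when $2^{-j}\ge\tau$, and gives $E_i=\kappa+O(\tau)$ otherwise.

So the jumps lie within $O(\tau)$ of a set of size $O(B)$ that does not depend on the $a_\nu$. Combining the two sets gives $\Sigma$. ∎

### A.2 Theorem 2

We need one arithmetic and one geometric lemma.

**Lemma 4.** *Let $\delta>0$, and let $a$ be a real function on the edges of a lattice rectangle with sides at most $n$. Suppose that every value of $a$ is within $\delta$ of $\mathbb Z+V$, where $V\subset\mathbb R$ has at most $N$ elements. Suppose also that $\operatorname{curl}a(\square)\equiv\kappa(\square)\pmod1$, with $|\kappa(\square)|\le\delta$ for every face. If $20^{N+1}\delta\le1$, then*
$$\Big|\sum_\square\kappa(\square)\Big|\le20^{N+1}\delta n.$$

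*Proof.* Let $q_0=\lfloor1/(20^{N+1}\delta)\rfloor\ge1$. By Dirichlet's simultaneous approximation theorem, there is an integer $1\le j\le20^N$ such that $jq_0v$ is within $\frac1{20}$ of an integer for every $v\in V$. Put $q=jq_0$, so that $q\delta\le\frac1{20}$.

On each edge, $qa$ is congruent modulo 1 to a number $b$ with $|b|\le\frac1{10}$. Now $\operatorname{curl}b\equiv q\kappa\pmod1$, while $|\operatorname{curl}b|\le\frac25$ and $|q\kappa|\le\frac1{20}$. Hence $\operatorname{curl}b=q\kappa$. Summing over the faces gives $q|\sum\kappa|\le4n/10$. The claim follows since $q\ge q_0\ge1/(2\cdot20^{N+1}\delta)$. ∎

We extend a grid $F$ to lattice paths by joining adjacent samples with shortest arcs.

**Lemma 5.** *Let $\omega$ be a smooth scalar- or vector-valued 1-form on $\mathbb S^2\setminus\{-e_2\}$ such that $d\omega$ does not vanish identically on any nonempty open set. There is $c=c(\omega,\lambda,\rho)>0$ such that every $\lambda$-regular grid with $n\ge1/c$ has a lattice rectangle $\Pi\subset[n/4,3n/4]^2$ with $|\oint_{F(\partial\Pi)}\omega|\ge c$.*

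*Proof.* Otherwise, there is a sequence of grids with $n\to\infty$ for which the largest such integral tends to zero. Rescale their domains to $[0,1]^2$. By the Arzelà–Ascoli theorem, a subsequence converges uniformly to a bi-Lipschitz map $\Phi:[0,1]^2\to D_\rho$.

By invariance of domain, $\Phi$ maps $(\frac14,\frac34)^2$ onto an open set. So some small rectangle $\Pi_0$ in this square is mapped into a round disc on which one component of $d\omega$ has no zeros. The curve $\Phi(\partial\Pi_0)$ is a rectifiable Jordan curve, and Green's theorem gives $\oint_{\Phi(\partial\Pi_0)}\omega\ne0$.

Lattice rectangles converging to $\Pi_0$ yield uniformly Lipschitz loops that converge uniformly to this curve. Their integrals converge to this nonzero value, which is a contradiction. ∎

*Proof of Theorem 2.* By increasing $C$, we may assume that $n$ is large.

*Pitch-yaws.* Put $T=T_{\mathrm{PY}}(F,\varepsilon)$. For $v$ tangent to $\mathbb S^2$ at $x$, define $\omega_x(v)=P_x^{-1}v\in\mathbb R^2$. If $d\omega$ vanished on an open set, a local primitive of $\omega$ would be an isometry into the plane, which is impossible. Lemma 5 therefore gives a rectangle $\Pi$ and a component $\omega^i$ whose integral over $F(\partial\Pi)$ has absolute value at least $c/2$.

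On the edges of $\Pi$, put
$$a(p,q)=\frac1h\int_{F(p)}^{F(q)}\omega^i=\frac1h\big\langle e_i,P_{F(p)}^{-1}F(q)\big\rangle+O(h).$$
Up to $\varepsilon+O(h)$, this number is determined by the template at $p$ and the direction of the edge. Moreover, $\kappa=\operatorname{curl}a$ is $O(h)$, and $|\sum\kappa|\ge cn/2$. Lemma 4, with $N=2T$ and $\delta=\varepsilon+O(h)$, yields
$$20^{2T+1}\delta\ge\min(1,c/2).$$
Since $2\log20<9$, the first bound follows.

*All rotations.* Put $T=T_{\mathrm{RH}}(F,\varepsilon)$. We may assume $\varepsilon\le h$, as the bound is trivial otherwise. Let $u_p$ be the unit tangent vector at $F(p)$ pointing to $F(p+(1,0))$. For an edge $(p,q)$, let $2\pi a(p,q)$ be the angle from $u_q$ to the parallel transport of $u_p$ along that edge.

This angle is a rotation invariant of four points, all of which belong to the window at $q$. Adjacent samples are at least $h/\lambda$ apart, so moving the points by $\varepsilon h$ changes the angle by $O(\varepsilon)$ modulo $2\pi$. Hence $a$ lies within $O(\varepsilon)$ of $\mathbb Z+V$ for a set $V$ with at most $2T$ elements.

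Let $\omega=(1-\cos\vartheta)\,d\phi$ in spherical coordinates about $e_2$. It is smooth away from $-e_2$, and $d\omega$ is the area form. The holonomy angle of a loop equals $\oint\omega$ modulo $2\pi$. Therefore
$$\operatorname{curl}a(\square)\equiv\kappa(\square)\pmod1,\qquad\text{where}\quad\kappa(\square)=\frac1{2\pi}\oint_{F(\partial\square)}\omega=O(h^2).$$
On the rectangle provided by Lemma 5, $|\sum\kappa|\ge c/(2\pi)$. Lemma 4, with $N=2T$ and $\delta=O(\varepsilon+h^2)$, yields
$$20^{2T+1}\delta\ge\min\big(1,ch/(2\pi)\big).$$
This is the second bound. ∎

### A.3 Corollary 1

Let $d$ bound the orders of the layers, and put $k=\lceil m\rceil+d\ell$. Let $F(p)=Q(\Phi(hp))$, where $Q$ is given by Theorem 1(ii) with $\varepsilon=h^k$ and a small $\eta$. The windows fall into at most $(\log n)^C$ classes. From each class, choose one window and rotate its centre to $e_2$. Call the result $(t_b)$. Every window in the class then satisfies
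$$F(p+b)=R_pt_b+O(h^{k+1})\tag{8}$$
for some rotation $R_p$.

The pinhole coordinates of $t_b$, divided by $h$, equal $Hb+O(\eta+h)$. Here $H$ ranges over a compact set of invertible matrices determined by $\Phi$. A polynomial of degree at most $k$ is determined by its values on $H\{-k,\dots,k\}^2$. By compactness, it can still be recovered by a uniformly bounded linear map from its values at the perturbed points, provided $\eta$ and $h$ are small. Undoing the scaling gives one filter bank per class, with coefficients $O(h^{-d})$. It returns the exact derivatives up to order $d$ of every such polynomial.

Suppose that the input to a discrete layer equals $u\circ F+O(h^s)$, where $u$ is smooth and $d<s\le k+1$. By (8), its window at $p$ agrees up to $O(h^s)$ with the degree-$k$ Taylor polynomial of $u\circ R_p$, evaluated at the $t_b$. The filter bank therefore returns $j^d(u\circ R_p)+O(h^{s-d})$. Applying $\Gamma$ gives
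$$(\mathcal Lu)(R_pe_2)+O(h^{s-d})=(\mathcal Lu)(F(p))+O(h^{s-d}).$$

Start with $u=f\circ R$ and $s=k+1$. After $\ell$ layers, the output is $\Psi(f\circ R)(F(p))+O(h^{k+1-d\ell})$, and $\Psi(f\circ R)=(\Psi f)\circ R$. The constants depend on the image only through bounds on the derivatives of $f$ and of its intermediate feature maps. These bounds are unchanged by $R$. ∎
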